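# The Size of Stable Matchings in Multi-Sided Markets with Arbitrary Preferences and Independent Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many complete matches a stable matching makes in a PhD market or a supply chain with $n$ sides. The $n-1$ two-sided markets may have arbitrary strict, incomplete preferences, with unit quotas. We assume that consecutive markets are joined by independent, uniformly random identifications of their common side. Under this assumption we determine the exact distribution of the size, for every $n$ and all side sizes. The probability of at least $r$ matches is the survival probability of a Markov chain on the integers, whose $k$-th step involves only the $k$-th two-sided market.

From this law we derive balance equations for large markets and a sharp price of stability. Suppose every side has $N$ persons and every two-sided market admits a perfect matching. Then, with high probability, every stable matching has at least $(1/4-o(1))N$ matches, as long as $\log n=o(\sqrt N)$. For fixed $n$ the optimal constant is $1/(4\cos^2\frac{\pi}{n+2})$. Without independence the size can be $N/n$. We also obtain the limit law for perfect stable matchings in the critical window of a random regular marriage market.

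## 1 Introduction

Many allocations are worthless until they are complete. A doctoral student needs both an advisor and a co-advisor, and a product needs a firm at every stage of production. Mordig et al. [2021] model such situations by a sequence of two-sided markets, and their PhD algorithm finds a stable matching made of complete matches only. Existence leaves open whether this matching is large enough to be useful. They examine its size by simulation, and they ask how much is gained over a naive baseline in supply chains.

The worst case is discouraging. With two sides, a stable matching has at least half the maximum size, but with $n$ sides the ratio can be $1/n$. We show that this collapse is caused by correlation between the stages. We leave each two-sided market arbitrary and assume that a person's role in one market is independent of his role in the next.

Our main result is that this model can be solved exactly (Theorems 5 and 8). As far as the event "at least $r$ matches" is concerned, any initial part of the chain acts on the remainder like a uniformly random set of participants. A single random integer therefore summarizes it. This leads to balance equations for the size (Theorem 9). It also shows that a quarter of the optimum survives in very long chains whose two-sided markets admit perfect matchings, and that a quarter is best possible (Theorem 12). A single pass through the same markets can lose all but a fraction $2/(n+1)$.

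Stable matchings were introduced by Gale and Shapley [1962], and Danilov [2003] obtained three-sided ones from successive two-sided matchings. Ostrovsky [2008] and Hatfield and Kominers [2012] developed the theory of stable supply chains. Fleiner [2014] reduced stable flows to a two-sided problem, and we use his construction. These works concern existence and structure.

The probabilistic analysis of two-sided markets goes back to Wilson [1972], Knuth [1997] and Pittel [1989]. Later work treats unbalanced markets [Ashlagi et al., 2017] and short lists [Arnosti, 2015, Faenza and Vuorinen, 2025]. Kanoria et al. [2021] found that perfect stable matchings appear at list length of order $\ln^2N$. Potukuchi and Singh [2024] and Pittel [2024] proved sharp thresholds. All these results concern particular preference distributions. We know of no earlier formula for the size in random $n$-sided markets. Specialized to two sides, our formula resolves the critical window around $\ln^2N$ in the configuration model (Corollary 7).

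The proof uses Knuth's principle of deferred decisions and backwards analysis [Seidel, 1993, Gärtner and Welzl, 2001]. Its central observation is that a market receiving participants in random order, once padded to a fixed size, performs reservoir sampling [Vitter, 1985] whatever its preferences are. The balance equations resemble the transfer charts used for randomly interleaved codes [ten Brink, 2001].

## 2 Two-sided matching markets

A two-sided market consists of a left side, a right side and a set of acceptable pairs. Each person ranks his acceptable pairs strictly and prefers all of them to being single. Parallel pairs are allowed in this section. An acceptable pair *blocks* a matching if both members prefer it to their situation, and a matching is *stable* if no pair blocks it. We use the following classical facts [Gale and Shapley, 1962, Gale and Sotomayor, 1985], whose proofs are unaffected by parallel pairs.

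**Fact 1.** *Stable matchings exist, and all of them match the same persons. If a person is added to one side, every single person on that side remains single, and every matched person on the other side remains matched.*

A *choice rule* on a finite set $S$ assigns to each $W\subseteq S$ a subset $C(W)\subseteq W$, such that for $W'\subseteq W$,
$$C(W)\cap W'\subseteq C(W')\qquad\text{and}\qquad |C(W')|\le |C(W)|.$$
These conditions are called substitutability and size monotonicity. Together they imply that $C(W')=C(W)$ whenever $C(W)\subseteq W'\subseteq W$.

Let only the left persons $X$ and the right persons $Y$ participate. Write $G_X(Y)$ for the matched part of $Y$, and put $M(X,Y)=|G_X(Y)|$. By Fact 1, $G_X$ is a choice rule and $G_X(Y)$ grows with $X$. Adding a person increases $M$ by zero or one.

Let $X_u$ and $Y_v$ contain each left and right person independently with probability $u$ and $v$, respectively. The *matching function* of the market is $m(u,v)=\mathbb E\,M(X_u,Y_v)$, which is nondecreasing. The ratio $m(u,v)/u$ is the sum over left persons of the probability of being matched given that one participates. By Fact 1 it is nonincreasing in $u$. Together with the symmetric statement, this gives
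$$m(\alpha u,\beta v)\ge\alpha\beta\, m(u,v)\qquad(0<\alpha,\beta\le1).\tag{1}$$

## 3 Three-sided matching markets

We give the definitions of Mordig et al. [2021] for general $n$, since the arguments of this section will be reused. There are sides $S_1,\dots,S_n$ of sizes $N_1,\dots,N_n$. *Market $k$* is a two-sided market between $S_k$ and $S_{k+1}$. Side $k$ is *inner* if $1<k<n$. For $n=3$ the sides are the advisors, the students and the co-advisors.

A *matching* $\mu$ is a set of disjoint tuples $(s_1,\dots,s_n)$ whose consecutive pairs are acceptable. It induces a matching $\mu_k$ in market $k$. A tuple outside $\mu$ *blocks* $\mu$ if each pair $(s_k,s_{k+1})$ either belongs to $\mu_k$ or blocks $\mu_k$. The matching is *stable* if no tuple blocks it.

The next two lemmas collect standard structure. Their proofs are in Appendix A.

**Lemma 2.** *Restrict the first side to $W\subseteq S_1$. Stable matchings exist, and all of them match the same subset of $W$. This subset, as a function of $W$, is a choice rule.*

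In particular, all stable matchings have the same number of tuples, which we call $Z$.

For $n\ge3$, the set $S=S_2$ of students carries two choice rules. The first is the rule $G=G_{S_1}$ of market 1. The second is the rule $F$ that Lemma 2 gives for the market with sides $S_2,\dots,S_n$. Think of $W\subseteq S$ as the students who have found an advisor at some time, and of $D\subseteq W$ as those who have been discarded. Call $(W,D)$ *admissible* if
$$D\subseteq W\setminus F(W)\qquad\text{and}\qquad W\setminus D\subseteq G(S\setminus D).$$

**Lemma 3.** *If $(W,D)$ is admissible, then $|F(W)|\le Z\le|G(S\setminus D)|$.*

**Independent stages.** Fix any $n-1$ two-sided markets with compatible side sizes. For each inner $k$, identify the right side of market $k-1$ with the left side of market $k$ by a uniformly random bijection, independently over $k$. We say that the resulting market has *independent stages*. The preferences inside each two-sided market need not be random.

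### 3.1 Lottery algorithm

Fix a target $r\ge1$ and put $h=r-1$. To test whether $Z\ge r$, we replace the co-advisors by a lottery with $h$ prizes and count the students who ever enter it. Throughout, "first" refers to an arbitrary fixed order.

> **Algorithm 1: Lottery algorithm**
>
> **Input:** a choice rule $G$ on $S$ and a target $r$.
>
> 1. Give every person an independent uniform ticket in $[0,1]$. Set $W=D=\emptyset$.
> 2. While $G(S\setminus D)\not\subseteq W$:
>    - add the first person of $G(S\setminus D)\setminus W$ to $W$;
>    - if $|W\setminus D|=r$, add to $D$ the member of $W\setminus D$ with the largest ticket.
> 3. Return $Q=|W|$.

By substitutability, $W\setminus D\subseteq G(S\setminus D)$ holds throughout, with equality at the end. If $|G(S)|\ge r$, then $Q\ge r$. Otherwise $Q=|G(S)|$.

Number the persons in the order in which they join $W$. Let $J_t\subseteq\{1,\dots,t\}$ be the numbers of those in $W\setminus D$ after $t$ iterations. Whether the algorithm continues, and who joins next, depend only on $J_1,\dots,J_t$.

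The tickets in order of arrival are independent and uniform, and $J_t$ marks the $h$ smallest of them. Hence $J$ follows the classical *reservoir process*. In this process $J_t=\{1,\dots,t\}$ for $t\le h$. For $t>h$, with probability $h/t$ the number $t$ replaces a uniformly random element of $J_{t-1}$, and otherwise nothing changes.

The true co-advisors behave in the same way once their choice is padded. For $W$ with $|F(W)|\le h$, obtain $\tilde F(W)$ from $F(W)$ by adding the first elements of $W\setminus F(W)$, until the size is $\min(h,|W|)$. When $W$ shrinks, the set of rejected persons shrinks and the room for padding does not. Therefore
$$\tilde F(W)\cap W'\subseteq\tilde F(W')\qquad(W'\subseteq W).\tag{2}$$

**Lemma 4.** *Let $F$ be a choice rule, let $|F(W)|\le h$, and let $e_1,\dots,e_t$ be a uniformly random ordering of $W$. Then the sets*
$$J_j=\{i\le j: e_i\in\tilde F(\{e_1,\dots,e_j\})\},\qquad j\le t,$$
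*are distributed as the first $t$ steps of the reservoir process.*

*Proof.* We use induction on $t$, and prove in addition that, given $J_1,\dots,J_t$, the map $i\mapsto e_i$ is a uniformly random bijection from $J_t$ to $\tilde F(W)$. Both claims are clear for $t\le h$.

For $t>h$, condition on $e_t=e$ and apply the hypothesis to $W-e$. The law of $J_1,\dots,J_{t-1}$ is the same for every $e$, so this history is independent of $e_t$.

With probability $1-h/t$ we have $e\notin\tilde F(W)$. Then $\tilde F(W-e)=\tilde F(W)$ by (2), since both sets have size $h$. So $J_t=J_{t-1}$, and the bijection is unchanged.

Otherwise $e$ is uniform in $\tilde F(W)$, and (2) gives $\tilde F(W-e)=\tilde F(W)-e+z$ for some person $z$. Then $t$ replaces the position of $z$. By hypothesis this position is uniform in $J_{t-1}$, given $e$ and the history. Given this position as well, $e$ is still uniform, and the other $h-1$ persons are placed uniformly. This proves both claims. ∎

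Write $U_q$ for a uniformly random $q$-subset of the relevant side.

**Theorem 5.** *Let $n\ge3$, and join market 1 to a fixed market on $S_2,\dots,S_n$ by a uniformly random bijection. Let $Q$ be the output of Algorithm 1 for $G$. Then*
$$\mathbb P(Z\ge r)=\sum_q\mathbb P(Q=q)\;\mathbb P\big(|F(U_q)|\ge r\big).$$

*Proof.* Before the identification, $G$ and $F$ act on separate copies $S$ and $S'$ of the students. We construct the bijection while running the algorithm.

Take a uniformly random ordering $e_1,e_2,\dots$ of $S'$, and put $E_t=\{e_1,\dots,e_t\}$. Let $T$ be the largest $t\le|S|$ with $|F(E_t)|\le h$. Define $J_t$ as in Lemma 4 for $t\le T$. For $t>T$, continue by reservoir steps that use independent auxiliary coins.

The event $T=t$ is determined by $e_{t+1},e_{t+2},\dots$, and given these, the ordering of $E_t$ is uniform. By Lemma 4, $J$ is a reservoir process conditionally on each value of $T$. Thus $J$ is a reservoir process independent of $T$.

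Run Algorithm 1 with $J$ deciding who is discarded. Its output $Q$ has the correct law and is independent of $T$. Let $s_1,\dots,s_Q$ be the arrivals, and continue this list with the rest of $S$ in the fixed order. Identify $s_i$ with $e_i$ for every $i$.

This bijection is uniform. To see this, fix the auxiliary coins. Then $J_1,\dots,J_t$, and hence $s_{t+1}$, are functions of $e_1,\dots,e_t$. From the bijection we can therefore recover $s_1,e_1,s_2,e_2,\dots$ in turn. So the $|S|!$ orderings give $|S|!$ different bijections.

Consider $(W,D)$ after $\min(Q,T)$ iterations. We have $W\setminus D=\tilde F(W)\supseteq F(W)$, so this pair is admissible. There are two cases.

- If $Q\le T$, the algorithm has stopped. Lemma 3 gives $Z\le|G(S\setminus D)|=|W\setminus D|\le h$.
- If $Q>T$, then $(W+s_{T+1},D)$ is admissible too. Lemma 3 gives $Z\ge|F(E_{T+1})|\ge r$.

Hence $Z\ge r$ if and only if $Q>T$. The formula follows from independence, because $q>T$ is equivalent to $|F(E_q)|\ge r$. ∎

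The law of $Q$ can be read off from the sizes of two-sided matchings.

**Corollary 6.** *For every $v\in[0,1]$, we have $\mathbb P(|G(Y_v)|\ge r)=\mathbb P(\operatorname{Bin}(Q,v)\ge r)$. This identity determines $\mathbb P(Q=q)$ for all $q\ge r$.*

*Proof.* Give each student a private co-advisor with probability $v$, and no co-advisor otherwise. Then $Z=|G(Y_v)|$, and $|F(U_q)|$ is binomial. Apply Theorem 5 and average. The polynomials $\mathbb P(\operatorname{Bin}(q,v)\ge r)$ for $q\ge r$ have distinct degrees $q$, so they are linearly independent. ∎

**Random marriage markets.** Take $N$ advisors, $N$ co-advisors and $Nd$ students. Let each student have exactly one acceptable person on either side, and let each professor have $d$ acceptable students. Now view the students as edges. With independent stages, this is a marriage market on the $d$-regular bipartite configuration multigraph, with uniformly random preferences over incident edges. Theorem 5 gives the exact law of its size. In Appendix A we deduce the following.

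**Corollary 7.** *In this market, let $N\to\infty$ with $\sqrt d-\ln N\to c\in\mathbb R$. The probability that the stable matchings are perfect converges to*
$$\int_0^\infty\exp\Big(-x-\frac{e^{-2c-1}}{x}\Big)\,dx .$$

## 4 Multi-sided markets

Theorem 5 replaces the first market by a random set of participants, and the replacement can be repeated. Fix $r$ and define a Markov chain with $q_1=N_1$. Given $q_k$, draw a uniformly random set $X$ of $q_k$ left persons of market $k$. Let $q_{k+1}$ be the output of Algorithm 1 for the rule $G_X$ of that market. Once the chain is below $r$, it stays below $r$.

Write $M_k$ and $m_k$ for the functions $M$ and $m$ of market $k$. Corollary 6 gives
$$\mathbb P\big(\operatorname{Bin}(q_{k+1},v)\ge r\mid q_k=q\big)=\mathbb P\big(M_k(U_q,Y_v)\ge r\big).\tag{3}$$

**Theorem 8.** *In every $n$-sided market with independent stages,*
$$\mathbb P(Z\ge r)=\mathbb P(q_n\ge r).$$
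*In particular, the law of $Z$ depends on the preferences only through the laws of the two-sided sizes $M_k$ on uniformly random subsets of given cardinalities.*

*Proof.* We show by induction on $n$ that, if only a uniformly random $q$-subset of $S_1$ participates, then $\mathbb P(Z\ge r)=\mathbb P(q_n\ge r\mid q_1=q)$.

For $n=2$ this holds because $Q\ge r$ is equivalent to $|G(S)|\ge r$. For $n\ge3$, condition on the participating subset and on all bijections but the first. Apply Theorem 5 and average. Since $|F(U_q)|$ is the size of a stable matching on $U_q,S_3,\dots,S_n$, the induction hypothesis finishes the step.

The last assertion holds because (3) determines all transition probabilities between states that are at least $r$. ∎

**Large markets.** When the markets are large, the chain is nearly deterministic. Suppose that $q_k\approx N_ku_k$, and choose $v_{k+1}$ with $m_k(u_k,v_{k+1})\approx r$. Then (3) suggests that $q_{k+1}v_{k+1}\approx r$. This leads to the *balance equations*
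$$u_1=v_n=1,\qquad m_k(u_k,v_{k+1})=\rho\quad(1\le k<n),\qquad N_ku_kv_k=\rho\quad(1<k<n).\tag{4}$$
Informally, $u_k$ is the probability that a person of $S_k$ can find a supplier, and $v_k$ is the probability that he can find a customer. The following theorem is proved in Appendix A.

**Theorem 9.** *Consider a market with independent stages, and let $N=\max_kN_k$. Let $\rho>0$ and $u_1,\dots,u_{n-1},v_2,\dots,v_n\in(0,1]$, with $u_1=v_n=1$. For $0<\varepsilon<1$, put $p=4n\exp\big(-\varepsilon^2\rho^2/(288n^2N)\big)$.*

*(a) If $m_k(u_k,v_{k+1})\ge\rho$ for all $k<n$ and $N_ku_kv_k\le\rho$ for all inner $k$, then $\mathbb P(Z<(1-\varepsilon)\rho)\le p$.*

*(b) If all these inequalities are reversed, then $\mathbb P(Z>(1+\varepsilon)\rho)\le p$.*

*(c) If every two-sided market has an acceptable pair, then (4) has a solution with $\rho>0$ and all $u_k,v_k\in(0,1]$. Both bounds apply to it.*

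## 5 Price of stability

In this section all sides have $N$ persons, and the acceptable pairs of each two-sided market contain a perfect matching. We call such a market *clearable*. It has a matching of size $N$ however its stages are joined.

**Correlated stages.** A clearable market can have $Z=N/n$. Take $n$ disjoint acceptable tuples. Add a diagonal tuple that uses the $k$-th person of the $k$-th tuple, and let its consecutive members rank each other first. Every acceptable tuple meets the diagonal. A blocking tuple that contains one diagonal person must contain all of them, so the diagonal alone is stable. Now take $N/n$ copies.

**Independent stages.** We start with an inequality for a single market. It shows that a stable matching loses nothing against a fixed perfect matching, provided that participation is low enough.

**Lemma 10.** *Consider a two-sided market with $N$ persons per side and a perfect matching, whose pairs we call base pairs. Let $\nu$ be the maximum size of a matching of acceptable non-base pairs. Let $u,v\in(0,1]$, let $X$ be either $X_u$ or $U_q$ with $q=uN$, and put $M=M(X,Y_v)$.*

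*(a) If $u+v\ge1$, then $\mathbb EM\ge Nuv/(u+v)$.*

*(b) If $\eta>0$ and $u,v\in[\frac14,\frac12-\eta]$, then $\mathbb EM\ge Nuv+\eta\nu/30$.*

*Proof.* Let $I$ count the base pairs $(x,y)$ with both members present. Among these, let $A$ count the pairs with $y$ single, and let $B$ count those with $x$ single. Stability gives $A+B\le I$. Let $A'$ count the base pairs with $x$ matched and $y$ absent, and let $B'$ count those with $y$ matched and $x$ absent. Counting matched persons on each side gives
$$\Gamma:=\mathbb EM-Nuv=\mathbb E(A'-B)=\mathbb E(B'-A).\tag{5}$$

If a pair is counted by $A$, then $x$ is matched, and deleting the single person $y$ leaves the matching stable. This gives the first of the inequalities
$$v\,\mathbb EA'\ge(1-v)\,\mathbb EA,\qquad u\,\mathbb EB'\ge(1-u)\,\mathbb EB.\tag{6}$$
The second is symmetric when $X=X_u$, and trivial when $u=1$. When $X=U_q$ with $q<N$, condition on $x\in X$ and replace $x$ by a uniformly random absent person. This produces a uniform $q$-set avoiding $x$. If the pair was counted by $B$, then $y$ remains matched by Fact 1. So the second inequality holds in this case too.

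For (a), weight the two expressions in (5) by $v$ and $u$. By (6),
$$(u+v)\Gamma\ge(1-u-v)\,\mathbb E(A+B)\ge(1-u-v)Nuv,$$
which rearranges to the claim.

For (b), (6) gives $\mathbb E(A+B)\le(1-2\eta)\,\mathbb E(A'+B')$. Hence $\Gamma\ge\eta\,\mathbb E(A'+B')$ by (5). Fix $\nu$ disjoint acceptable non-base pairs. For each of them, with probability at least $u(1-u)v(1-v)>1/30$, both members are present and both of their base partners are absent. One of the two members is then matched and contributes to $A'+B'$. Different pairs make different contributions. ∎

Part (b) pushes the Markov chain upwards when it is slightly below $N/2$. The push may be small, but in that case the fluctuations are small too. To state this, fix $0<\varepsilon<1/4$ and set
$$\eta=\frac\varepsilon2,\quad r=\Big\lceil\Big(\frac14-\varepsilon\Big)N\Big\rceil,\quad a=\Big(\frac12-2\eta\Big)N,\quad b=\Big\lfloor\Big(\frac12-\eta\Big)N\Big\rfloor,\quad\theta=\frac{\eta}{1500\sqrt N}.$$
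Let $\psi(q)=\min\{1,e^{-\theta(q-a)}\}$. The next lemma is proved in Appendix A.

**Lemma 11.** *If the market is clearable and $\eta N\ge2$, then for all $k$ and $q$,*
$$\mathbb E[\psi(q_{k+1})\mid q_k=q]\le\psi(\min(q,b))+e^{-\varepsilon^2N/64}.$$

**Theorem 12.** *Consider clearable markets with independent stages, and let $0<\varepsilon<1/4$.*

*(a) For all $n$, all $N$ and all preferences,*
$$\mathbb P\Big(Z<\Big(\frac14-\varepsilon\Big)N\Big)\le2n\exp\Big(-\frac{\varepsilon^2\sqrt N}{12000}\Big).$$

*(b) Fix $n$ and let $c_n=1/(4\cos^2\frac\pi{n+2})$. As $N\to\infty$, we have $\mathbb P(Z\ge(c_n-\varepsilon)N)\to1$, uniformly over such markets. There are such markets with $\mathbb P(Z\le(c_n+\varepsilon)N)\to1$.*

The constants are $c_2=1/2$, $c_3=(3-\sqrt5)/2$ and $c_4=1/3$, and they decrease to $1/4$. So the constant in (a) is optimal.

*Proof.* (a) If $\eta N<2$, the bound exceeds one. Otherwise $b-a\ge\eta N/2$, so $\psi(b)\le\exp(-\varepsilon^2\sqrt N/12000)$. Note that $\psi(q_1)\le\psi(b)$ and $\psi(\min(q,b))\le\psi(q)+\psi(b)$. Also $\psi(q)=1$ for integers $q<r$. Theorem 8 and Lemma 11 now give
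$$\mathbb P(Z<r)\le\mathbb E\,\psi(q_n)\le n\big(\psi(b)+e^{-\varepsilon^2N/64}\big),$$
which implies the claim.

(b) Put $\varphi=\pi/(n+2)$, and for $1\le k\le n$ let
$$u_k=\frac{\sin((k+1)\varphi)}{2\cos\varphi\,\sin(k\varphi)},\qquad v_k=\frac{c_n}{u_k}.$$
Then $u_1=v_n=1$. The $u_k$ decrease strictly, because $\sin^2((k+1)\varphi)-\sin(k\varphi)\sin((k+2)\varphi)=\sin^2\varphi$. The identity $\sin(k\varphi)+\sin((k+2)\varphi)=2\cos\varphi\,\sin((k+1)\varphi)$ gives
$$\frac{u_kv_{k+1}}{u_k+v_{k+1}}=c_n,\qquad\text{and hence}\qquad u_k+v_{k+1}=\frac{u_k}{u_{k+1}}>1 .$$
Lemma 10(a) yields $m_k(u_k,v_{k+1})\ge c_nN$. The lower bound now follows from Theorem 9(a) with $\rho=c_nN$.

For the upper bound we first build, for given $u$ and $v$, a market in which Lemma 10(a) is nearly tight. Designate $\ell=\lfloor vN/(u+v)\rfloor$ left persons and $N-\ell$ right persons as hubs. Pair each hub with a private non-hub on the other side, which gives a perfect matching. In addition, let all left and right hubs accept each other and prefer each other to their private partners.

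If $i$ left hubs and $j$ right hubs participate, a stable matching has $\min(i,j)$ pairs of hubs. It has at most $|i-j|$ other pairs. Hence
$$m(u,v)\le\mathbb E\max(i,j)=\frac{Nuv}{u+v}+O(\sqrt N).$$

Take $\lambda>1$ so close to one that $\lambda^{n-1}c_n<c_n+\varepsilon$, and that all the numbers $u_k'=\lambda^{k-1}u_k$ and $v_k'=\lambda^{n-k}v_k$ are at most one. Let market $k$ be the hub market for $(u_k',v_{k+1}')$. Then $Nu_k'v_k'=\lambda^{n-1}c_nN$, while $m_k(u_k',v_{k+1}')\le\lambda^{n-2}c_nN+O(\sqrt N)$. For large $N$, Theorem 9(b) applies with $\rho=\lambda^{n-1}c_nN$. ∎

**The one-pass baseline.** The baseline of Mordig et al. [2021], extended to $n$ sides, solves the markets once in order and passes only the matched persons on. Let every market consist of $N/2$ copies of the four-person market with one hub per side. If a random fraction $u$ of the left side participates, then a fraction $u'=u-u^2/2$ of the right side is matched as $N\to\infty$. Since $1/u'\ge1/u+1/2$, the baseline completes at most $(2/(n+1)+o(1))N$ tuples for fixed $n$. On the same markets, the PhD algorithm completes at least $(c_n-o(1))N$ by Theorem 12.

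## 6 Conclusion

With independent stages, the size of a multi-sided stable matching is governed by a one-dimensional Markov chain built from two-sided quantities. For clearable markets, stability then costs a factor of at most about four, even when the number of sides grows faster than any power of $N$.

Independence is a real restriction. It fails when the same students are popular with both advisors and co-advisors, and the diagonal example shows that some such assumption is needed. It would be interesting to allow identifications that are random only within types, and to allow quotas on the inner sides. We have not compared $Z$ with the maximum matching in markets that are not clearable. We also do not know whether $\sqrt N$ can be replaced by $N$ in Theorem 12(a).

## A Missing proofs

### A.1 Structure of stable matchings

*Proof of Lemma 2.* We use the construction of Fleiner [2014]. Split each inner person $s$ into $s^-$, who faces the previous side, and $s^+$, who faces the next side. Join them by two parallel pairs. The *open* pair is ranked first by $s^-$ and last by $s^+$. The *closed* pair is ranked first by $s^+$ and last by $s^-$.

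This is a two-sided market, with $W$ and the persons $s^+$ on the left. By Fact 1, it suffices to show that deleting the open and closed pairs maps its stable matchings onto those of the $n$-sided market.

Take a stable matching of the split market. Neither half of an inner person is single, since otherwise the first choice of the other half would block. So the ordinary pairs form complete tuples, that is, a matching $\mu$.

Suppose $(s_1,\dots,s_n)$ blocks $\mu$, and let $(s_k,s_{k+1})$ be its first pair outside $\mu$. The person $s_k$ is matched or lies in $S_1$, so he also wants this pair in the split market. Hence $s_{k+1}$ must refuse it there. This is possible only if $s_{k+1}$ is an inner person who uses his open pair. But then $(s_{k+1},s_{k+2})$ is outside $\mu$, and $s_{k+1}^+$ wants it. Repeating the argument gives a contradiction at $S_n$.

Conversely, let $\mu$ be stable. Call a single inner person *reachable* if he ends a path of blocking pairs through consecutive sides that starts at a matched person or in $S_1$. Give reachable persons their open pair, and give the other single inner persons their closed pair. No open or closed pair blocks the result.

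Suppose an ordinary pair $(s,t)$ blocks it. Then $s$ is matched in $\mu$, lies in $S_1$, or is reachable. If $t$ were a single inner person, he would be reachable and would refuse. So $t$ is matched in $\mu$ or lies in $S_n$. We obtain a path of blocking pairs, each end of which is matched or lies on an outer side. Extending it along the tuples of its ends gives a tuple that blocks $\mu$, a contradiction. ∎

*Proof of Lemma 3.* By substitutability, admissibility is preserved when a person of $W\setminus F(W)$ is added to $D$. It is also preserved when a person of $G(S\setminus D)$ is added to $W$. Apply these operations for as long as they change the pair. We reach $W^*\supseteq W$ and $D^*\supseteq D$ with
$$F(W^*)=W^*\setminus D^*=G(S\setminus D^*).$$
Concatenate a stable matching of market 1 on $(S_1,S\setminus D^*)$ with a stable matching on $W^*,S_3,\dots,S_n$. Call the result $\mu$.

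Suppose $(s_1,\dots,s_n)$ blocks $\mu$. If $(s_1,s_2)$ blocks $\mu_1$, then $s_2\in D^*$, and $s_2$ is single. If $(s_1,s_2)\in\mu_1$, then $s_2\in W^*\setminus D^*$. In both cases $s_2\in W^*$, and $(s_2,\dots,s_n)$ blocks the second matching, which is impossible.

So $\mu$ is stable, and $Z=|F(W^*)|=|G(S\setminus D^*)|$. Size monotonicity gives both inequalities. ∎

### A.2 The critical window

*Proof of Corollary 7.* Take $r=N$. By the proof of Theorem 5, the required probability is $\mathbb P(Q\ge T+1)$, with $Q$ and $T$ independent. Both $Q$ and $T+1$ are at least $N$.

Using fresh independent uniform variables, let $V$ be the $N$-th smallest of $Q$ of them. Let $V'$ be the $(T+1)$-th smallest of another $Nd$ of them. Then $V$ and $V'$ are independent. By Corollary 6 for $V$, and by the definition of $T$ for $V'$,
$$\mathbb P(V\le v)=\mathbb P(V'\le v)=\big(1-(1-v)^d\big)^N .$$

The $j$-th smallest of $t$ uniform variables has mean $j/(t+1)$ and relative standard deviation at most $j^{-1/2}$. Therefore
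$$\frac{T+1}{Q}=dVV'\,\big(1+O_{\mathbb P}(N^{-1/2})\big).$$

The variables $\xi=N(1-V)^d$ and $\xi'=N(1-V')^d$ converge in law to independent standard exponentials. Put $L=\ln N$. Expanding $V=1-e^{-(L-\ln\xi)/d}$ gives $dV=L-\ln\xi-\frac12+o_{\mathbb P}(1)$, and likewise for $V'$. Since $\sqrt d=L+c+o(1)$,
$$\frac{T+1}{Q}=1-\frac{\ln(\xi\xi')+2c+1+o_{\mathbb P}(1)}{L}.$$
So the required probability converges to the probability that the product of two independent standard exponentials is at least $e^{-2c-1}$. This is the stated integral. ∎

### A.3 Balance equations

We use the bounded differences inequality [McDiarmid, 1989]. We also use that a binomial variable has a median between the floor and the ceiling of its mean [Kaas and Buhrman, 1980].

**Lemma 13.** *Consider independent stages with all $N_k\le N$. Let $r\ge1$ be an integer, let $\Delta\ge2$, and let all $u_k,v_k$ lie in $[0,1]$.*

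*(a) If $m_k(u_k,v_{k+1})\ge r+\Delta$ for all $k<n$ and $N_ku_kv_k\le r-\Delta$ for all inner $k$, then $\mathbb P(Z<r)\le4ne^{-\Delta^2/(2N)}$.*

*(b) Suppose $u_i=v_j=1$ for some $i<j$. If $m_k(u_k,v_{k+1})\le r-\Delta$ for $i\le k<j$ and $N_ku_kv_k\ge r+\Delta$ for $i<k<j$, then $\mathbb P(Z\ge r)\le4ne^{-\Delta^2/(2N)}$.*

*Proof.* Put $\delta=2e^{-\Delta^2/(2N)}$.

(a) Call $q_k$ good if $k=1$ or $q_k\ge N_ku_k+\Delta/2$. Given a good value, we can couple the sets so that $U_{q_k}\supseteq X_{u_k}$, except with probability $\delta/2$. By bounded differences, $M_k(X_{u_k},Y_{v_{k+1}})\ge r$, except with probability $\delta/2$. So (3) gives
$$\mathbb P\big(\operatorname{Bin}(q_{k+1},v_{k+1})<r\mid q_k\big)\le\delta .$$

If $k+1<n$ and $q_{k+1}$ is not good, this binomial has mean at most $r-1$. It is then below $r$ with probability at least $1/2$. Hence $q_{k+1}$ is good except with probability $2\delta$. If $k+1=n$, the display shows that $q_n\ge r$ except with probability $\delta$. Sum over $k$ and apply Theorem 8.

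(b) Now call $q_k$ good if $k=i$ or $q_k\le N_ku_k-\Delta/2$. The reverse coupling gives $\mathbb P(\operatorname{Bin}(q_{k+1},v_{k+1})\ge r\mid q_k)\le\delta$ for good $q_k$.

If $k+1<j$ and $q_{k+1}$ is not good, the binomial has mean at least $r$. So $q_{k+1}$ is again good except with probability $2\delta$. At the last step $v_j=1$, so $q_j<r$ except with probability $\delta$. The chain then stays below $r$. ∎

*Proof of Theorem 9.* Put $\Delta=\varepsilon\rho/(12n)$, so that $p=4ne^{-\Delta^2/(2N)}$. If $\Delta<2$, then $p>1$. So we may assume $\Delta\ge2$ in (a) and (b).

(a) Let $\gamma=1-\varepsilon/(2n)$, and put $u_k'=\gamma^{k-1}u_k$ and $v_k'=\gamma^{n-k}v_k$. Then $N_ku_k'v_k'\le\gamma^{n-1}\rho$. By (1), $m_k(u_k',v_{k+1}')\ge\gamma^{n-2}\rho$. These two bounds differ by at least $3\Delta$, so some integer $r$ lies between them at distance at least $\Delta$ from both. It satisfies $r\ge(1-\varepsilon)\rho$. Apply Lemma 13(a).

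(b) Let $\lambda=1+\varepsilon/(2n)$, and put $u_k'=\min(1,\lambda^{k-1}u_k)$ and $v_k'=\min(1,\lambda^{n-k}v_k)$. Let $j\ge2$ be the least index with $v_j'=1$, and let $i$ be the largest index below $j$ with $u_i'=1$. For $i<k<j$ neither number is truncated, so $N_ku_k'v_k'\ge\lambda^{n-1}\rho$. By (1), $m_k(u_k',v_{k+1}')\le\lambda^{n-2}\rho$. Choose $r$ between these bounds as before. It satisfies $r\le(1+\varepsilon)\rho$. Apply Lemma 13(b).

(c) Keep $u_1=v_n=1$, and for inner $k$ consider the map
$$u_k\mapsto\frac{m_{k-1}(u_{k-1},v_k)}{N_kv_k},\qquad v_k\mapsto\frac{m_k(u_k,v_{k+1})}{N_ku_k}.$$
These ratios are average probabilities of being matched given participation. They therefore extend to polynomials with values in $[0,1]$, and Brouwer's theorem gives a fixed point.

By (1), the first ratio is at least $m_{k-1}(u_{k-1},1)/N_k$, which is positive when $u_{k-1}>0$. So all $u_k$ are positive by induction, and symmetrically so are all $v_k$. The fixed point equations are then exactly (4), with $\rho=m_1(1,v_2)>0$. ∎

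### A.4 The drift of the chain

*Proof of Lemma 11.* If $q\le a$, the right-hand side is at least one. Otherwise put $\hat q=\min(q,b)\in[a,b]$ and $v=\frac12-\eta$. Let $X^*$ be the random $q$-set used in step $k$, and let $X$ be a uniformly random $\hat q$-subset of it. Let $Y$ be the set of right persons with ticket at most $v$. Write $S$ for the right side, and put $M=M_k(X,Y)$.

Reveal the elements of $X$ one at a time, and then the memberships in $Y$. The resulting Doob martingale for $M$ has at most $2N$ steps, each bounded by one. By Azuma's inequality,
$$\mathbb E\,e^{-t(M-\mathbb EM)}\le e^{t^2N}\qquad(t\ge0).\tag{7}$$
Lemma 10(b) gives $\mathbb EM\ge\hat qv\ge(\frac14-\frac34\varepsilon)N$. Hence $\mathbb P(M<r)\le e^{-\varepsilon^2N/64}$.

Run a variant of Algorithm 1 for $G_X$, in which an arriving person is discarded at once if he is outside $Y$, and is never discarded otherwise. Let $W^\circ$ and $D^\circ=W^\circ\setminus Y$ be its final sets, and put $Q^\circ=|W^\circ|$. At the end,
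$$G_X(S\setminus D^\circ)=W^\circ\cap Y\subseteq Y\subseteq S\setminus D^\circ .$$
So $G_X(Y)=W^\circ\cap Y$. We prove two claims:

1. If $M\ge r$, then $q_{k+1}\ge Q^\circ$.
2. $\mathbb E\,e^{-\theta(Q^\circ-\hat q)}\le1$.

Together they give $\mathbb E\,\psi(q_{k+1})\le e^{-\theta(\hat q-a)}+\mathbb P(M<r)$, which proves the lemma.

*Claim 1.* Let $(W,D)$ be the final pair of Algorithm 1 for $G_{X^*}$. We have $M_k(X^*,S\setminus D)<r\le M$, so $Y$ meets $D$. All tickets in $W\setminus D$ are smaller than those in $D$. Hence $W\setminus D\subseteq Y$.

Suppose the current set $W'$ of the variant lies in $W$. Its discarded set $D'=W'\setminus Y$ then lies in $D$. Its next arrival belongs to $G_X(S\setminus D')\subseteq G_{X^*}(S\setminus D')$. By substitutability, this person lies in $D$ or in $G_{X^*}(S\setminus D)$, and so he lies in $W$. By induction, $W^\circ\subseteq W$.

*Claim 2.* Put $R=Q^\circ-\hat q$, and let $\nu$ be as in Lemma 10. If $\nu=0$, then $R=0$. So assume $\nu\ge1$.

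Given $X$ and the past, each arrival in the variant belongs to $Y$ with probability $v$. Thus $M-vQ^\circ$ is the final value of a martingale with at most $N$ steps, each bounded by one. By Lemma 10(b),
$$\mathbb ER=\frac{\mathbb EM}{v}-\hat q\ge\frac{\eta\nu}{15}.$$

Suppose first that $\nu>\sqrt N$. Write $v(R-\mathbb ER)=(M-\mathbb EM)-(M-vQ^\circ)$. Apply the Cauchy–Schwarz inequality, then (7) to the first term and Azuma's inequality to the second. Since $v\ge1/4$,
$$\mathbb E\,e^{-\theta R}\le\exp\Big(-\frac{\theta\eta\nu}{15}+64\theta^2N\Big)\le1 .$$

Now suppose that $\nu\le\sqrt N$. Consider a stable matching on $(X,S\setminus D^\circ)$. If the base partner of some $x\in X$ is outside $W^\circ$, then this partner is present and single. So $x$ is matched by a non-base pair. There are at most $\nu$ such persons $x$, whence $R\ge-\nu$.

On the other hand, $R$ is at most the number of arrivals whose base partner is outside $X$. Those of them who lie in $Y$ are matched by non-base pairs, so at most $\nu$ of them lie in $Y$. The number of these arrivals is therefore stochastically dominated by the waiting time for $\nu+1$ successes in independent trials with success probability $v$. It follows that
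$$\mathbb ER^2\le\nu^2+\frac{(\nu+1)(\nu+2)}{v^2}\le100\nu^2 .$$

Finally, $\theta\nu\le\eta/1500$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$. Hence
$$\mathbb E\,e^{-\theta R}\le1-\frac{\theta\eta\nu}{15}+100\theta^2\nu^2\le1 .\qquad ∎$$
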